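# How many generators survive the generalized Lloyd algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lloyd algorithm for centroidal power diagrams can delete generators but cannot create them, so it is natural to start it with too many. We determine what it does with a large random excess. We work in a periodic cube of dimension $d\ge2$ with constant density, and start from Poisson generators of equal weight, $n$ per natural cell volume, with $n\to\infty$. For the costs $m^\alpha$, $0<\alpha<1$, the algorithm overcorrects. We find the exact asymptotics of the number of survivors of the first iteration, which is far below the optimal number, and the threshold beyond which only one generator survives. For the entropy cost $-m\log m$ the algorithm corrects itself. The density of survivors after $k$ iterations is asymptotic to a constant times $(\log_k n)^{d/2}$, as long as the $k$-fold logarithm $\log_k n$ diverges. After $\log^*n$ iterations the expected number of cells has the optimal order, and the expected excess energy per unit volume is bounded, uniformly in $n$ and in the size of the cube.

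## 1. Introduction

This paper concerns the elimination step in the algorithm of Bourne and Roper [5] for optimal location problems with an unknown number of cells. They recommend overestimating this number initially, and they use random initial generators in their simulations. We ask how many of these generators survive, and whether an overestimate can do harm. The answer depends on the cost function.

### 1.1 The energy and the algorithm

Let $\Omega=\mathbb R^d/\ell\mathbb Z^d$, where $d\ge2$ and $\ell\ge1$. Generators $(x_i,w_i)\in\Omega\times\mathbb R$ are always extended periodically to $\mathbb R^d$. The *power* of $(x,w)$ at $y$ is $|y-x|^2-w$. The *cell* $P_i\subset\mathbb R^d$ is the convex set on which $(x_i,w_i)$ has the least power. The energy of [5], with density one, is
$$E=\sum_{i=1}^N\Big\{f(|P_i|)+\int_{P_i}|y-x_i|^2\,dy\Big\},$$
summed over one period. We consider the two kinds of cost used in the simulations of [5]:
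$$f(m)=\frac{m^\alpha}{\alpha(1-\alpha)}\quad(0<\alpha<1),\qquad f(m)=-m\log m\quad(\text{called the case }\alpha=1).$$
A prefactor in $f$ can be absorbed into $\ell$. With this normalization the two terms balance for cells of volume of order one, so the natural number of cells is $\ell^d$.

Let $g(m)=-m^{\alpha-1}/(1-\alpha)$ if $\alpha<1$, and $g(m)=\log m$ if $\alpha=1$. Thus $g=-f'$ up to an additive constant, which does not affect the cells. Given generators $\Xi_k$, let $\mathcal D_k$ be their *diagram*, the set of cells of positive volume. The algorithm sets
$$\Xi_{k+1}=\{(\bar x(P),\,g(|P|)):P\in\mathcal D_k\},$$
where $\bar x(P)$ is the centroid of $P$. Let $N_k$ be the number of cells of $\mathcal D_k$ per period, and let $E_k$ be the energy of $\Xi_k$.

Throughout, **$\Xi_0$ is a Poisson process of intensity $n$ on $\Omega$ with all weights zero.** If it is empty, then all diagrams are empty and all quantities defined from them are set to zero.

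### 1.2 Main results

The *Gaussian–Voronoi tessellation* $\mathcal G$ is the diagram of the Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $e^{-w}\,dx\,dw$; see [11]. Let $\gamma_d\in(0,\infty)$ be its mean number of cells per unit volume. In the plane $\gamma_2=1/\sqrt3$.

We say that random diagrams *converge locally* to $\mathcal G$ if they can be coupled with $\mathcal G$ as follows: for every ball, with probability tending to one, the cells meeting it correspond one-to-one, and the Hausdorff distances between corresponding cells tend to zero. Constants $c,C>0$ depend only on $d$ and $\alpha$ unless stated otherwise.

**Theorem 1.1 (Power costs overcorrect).** *Let $0<\alpha<1$ and*
$$\kappa=1+\tfrac d2(1-\alpha),\qquad \theta=(2^dn)^{\alpha-1}(\kappa\log n)^{2-\alpha}.\tag{1.1}$$
*Let $n\to\infty$ and $\ell=\ell(n)\ge1$.*

*(i) If $\ell^2\theta\to\infty$, then $\sqrt\theta\,\mathcal D_1$ converges locally to $\mathcal G$, and*
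$$\frac{N_1}{\ell^d\,\theta^{d/2}}\to\gamma_d\quad\text{in }L^1.$$

*(ii) If $\ell^2\theta\to0$, then $\mathbb P(N_k=1\text{ for all }k\ge1)\to1$.*

*In both cases, with probability tending to one,*
$$\inf_{k\ge1}E_k\ge c\min\{\ell^2,\theta^{-1}\}\,\inf E .$$

Write $\log_k$ for the $k$-fold natural logarithm, and put $\log^*n=\min\{k:\log_kn\le1\}$.

**Theorem 1.2 (The entropy cost corrects itself).** *Let $f(m)=-m\log m$.*

*(i) Let $n\to\infty$, $\ell=\ell(n)\ge1$ and $k=k(n)\ge1$, with $\log_kn\to\infty$. Then $\sqrt{\log_kn}\;\mathcal D_k$ converges locally to $\mathcal G$, and*
$$\frac{N_k}{\ell^d\,(\log_kn)^{d/2}}\to\gamma_d\quad\text{in }L^1.$$

*(ii) For all $n\ge2$, $\ell\ge1$ and $k\ge\log^*n$,*
$$c\,\ell^d\le\mathbb EN_k\le C\ell^d,\qquad \mathbb EE_k\le\inf E+C\ell^d .$$

In the plane the successive densities of cells are therefore asymptotic to
$$n,\qquad\frac{\log n}{\sqrt3},\qquad\frac{\log\log n}{\sqrt3},\qquad\frac{\log\log\log n}{\sqrt3},\qquad\dots$$
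By (i), the number $\log^*n$ in (ii) cannot be reduced by an unbounded amount.

### 1.3 Applications

**Block copolymers.** The model of [4, 5] has $\alpha=1-1/d$. Put $N_*=\ell^d$. Theorem 1.1(i) gives
$$N_1\asymp N_*\,n^{-1/2}(\log n)^{(d+1)/2}.$$
In every dimension, an overestimate by a factor $n$ turns into an underestimate by a factor $\sqrt n$, up to logarithms, and later iterations cannot repair it. As $N_*\to\infty$, the diagram collapses to one cell once $\mathbb EN_0\gg N_*^3(\log N_*)^{d+1}$.

**Quantization.** For $\alpha=1$ the iteration is the entropy-constrained quantizer design method of Chou, Lookabaugh and Gray [8]. On the unit torus it minimizes distortion plus $\lambda$ times entropy, where $\lambda=\ell^{-2}$. By Theorem 1.2(ii), the expected excess of this objective is eventually at most $C\lambda$. This is the price of a bounded number of bits, however large the initial codebook is.

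### 1.4 Connections with earlier work

The convergence theorem of [5] applies after the last elimination has occurred. For the classical Lloyd algorithm no elimination takes place; see [16] for convergence results. The number of cells of *global minimizers* is studied in [3, 13]. We know of no earlier estimate of the number selected by the algorithm.

The point process behind $\mathcal G$ appears in Burgers turbulence [2, 15] and in Gaussian polytopes [6]. The idea that high maxima of a random potential generate a power diagram comes from the work on turbulence. Limits of power diagrams with Poisson generators are treated in [11, 12], and Lemma 2.3 is a result of that type.

For the first iteration we use ideas on large Poisson–Voronoi cells from [14]. The extremes of cells were studied with the Chen–Stein method by Chenavier [7], and Otto [9] obtained Poisson and Gumbel limits for general size functionals. Lemma 4.1 is a variant of these estimates, which we prove in the form that we need.

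Those results concern a single tessellation with Poisson input. The later iterations have dependent generators, produced by the previous diagram. The main new point is that an approximately exponential law of weights reproduces itself under the algorithm, with errors that can be summed over an unbounded number of iterations.

### 1.5 Limitations

We do not treat boundaries, non-constant densities or other initial weights. The asymptotics involve iterated logarithms, and we make no claim about their accuracy for moderate $n$. Theorem 1.2(ii) determines only the order of the final number of cells.

### 1.6 Structure of the paper

Section 2 collects facts about random power diagrams. Section 3 gives a criterion for one iteration to produce a diagram close to $\mathcal G$. We apply it to the first iteration in §4, which proves Theorem 1.1, and to the later iterations in §5, which proves Theorem 1.2. The appendix computes $\gamma_2$.

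## 2. Random power diagrams

In this section we make closeness to $\mathcal G$ quantitative and prove three auxiliary lemmas.

### 2.1 Notation

We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$ and $\omega_d=|B_1|$. The least power at $y$ is denoted by $\phi(y)$. Observe that the map $(x,w)\mapsto(\sqrt s\,x,\,s(w-a))$ dilates a diagram by $\sqrt s$.

The *density* of a stationary family is its expected number of members per unit volume. For cells it makes no difference whether we count centroids or generators. We use the Mecke formula to express densities in a Poisson process in terms of inserted points.

A positive function $\psi$ is *$\varepsilon$-exponential* on an interval if, for all $t,t'$ in that interval,
$$\Big|\log\frac{\psi(t)}{\psi(t')}+t-t'\Big|\le\varepsilon\,(1+|t-t'|).$$
For large $T$ put
$$I_T=[-10\log T,\ \log^2T],\qquad\delta(T)=\exp(-\log^{3/2}T).$$
A measure $\mu$ is *$(T,\varepsilon)$-regular* if it is supported in $I_T$, its tail $\bar\mu(t)=\mu([t,\infty))$ is $\varepsilon$-exponential on $I_T$, and $|\log\bar\mu(0)|\le1$. We always take $\varepsilon\le1/10$, so that
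$$c\,e^{-t-|t|/10}\le\bar\mu(t)\le C\,e^{-t+|t|/10}\quad(t\in I_T),\qquad\mu(\mathbb R)\le CT^{11}.\tag{2.1}$$

Two stationary diagrams on a torus are *$(r,\eta)$-close* if their densities differ by at most $\eta$, and they can be coupled to have the same cells meeting $B_r$ with probability at least $1-\eta$.

A stationary diagram is **$(T,\varepsilon)$-Gaussian** if it is $(T^2,\delta(T))$-close to the diagram of a Poisson process with intensity $dx\,\mu(dw)$, for some $(T,\varepsilon)$-regular $\mu$.

### 2.2 Locality and Poisson approximation

Call a set of generators *$K$-dense in $U$* if every unit ball centred in $U$ contains a generator of weight at least $-K$.

**Lemma 2.1 (Locality).** *Suppose that the generators are $K$-dense in $B(x,r)$, where $r\ge1$. Then:*

*(i) $\phi\le K+1$ on $B(x,r)$;*

*(ii) a generator $(x,w)$ with $w<-K-4$ has an empty cell;*

*(iii) a generator $(x,w)$ with $w<r^2-K-1$ has its cell in $B(x,r)$.*

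*Proof.* Part (i) is immediate. Write $y=x+su$ with $|u|=1$ and $s\ge0$. Some generator in $B(x+u,1)$ has power at most $\max\{s,2\}^2+K$ at $y$, which gives (ii). If $s\ge r$, some generator in $B(x+ru,1)$ has power at most $(s-r+1)^2+K\le s^2-r^2+1+K$ at $y$, which gives (iii). ∎

Consider a Poisson process with $(T,\varepsilon)$-regular weights on a torus of side at least $4$. A union bound over $Cr^d$ fixed balls of radius $1/2$ gives
$$\mathbb P(\text{not $K$-dense in }B_r)\le Cr^d\exp(-ce^{0.9K}),\qquad r\ge1,\quad 0\le K\le10\log T.\tag{2.2}$$

**Lemma 2.2 (Finitely dependent processes).** *Let $\xi$ be a stationary process of weighted points on a torus, with distinct locations and finite density $p$. Suppose that its restrictions to any two sets at distance greater than $D$ are independent. Let $q$ be the density of ordered pairs of distinct points at distance at most $2D$.*

*(i) Over a set $W$, the total variation distance from $\xi$ to the Poisson process with the same intensity measure is at most $C|W|(p^2D^d+q)$.*

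*(ii) If the side of the torus is at least $4$ and $D$ is small enough, a given ball of radius $1/2$ contains no point of $\xi$ with probability at most $e^{-c(p-q)}$.*

*Proof.* We use the following result [1, Theorem 2]. Let $X_i$ be finitely many indicators, each independent of $(X_j)_{j\notin J_i}$, where $i\in J_i$. Then the total variation distance from $(X_i)$ to independent Poisson variables with the same means is at most
$$4\sum_i\Big(\sum_{j\in J_i}\mathbb EX_i\,\mathbb EX_j+\sum_{j\in J_i\setminus\{i\}}\mathbb EX_iX_j\Big).$$
Partition $W\times\mathbb R$ into finitely many sets of spatial diameter at most $D/2$. Let $X_i$ indicate that the $i$th set is occupied, and let $J_i$ index the sets within spatial distance $D$ of it. The expression above is at most $C|W|(p^2D^d+q)$. Along nested partitions that generate the Borel sets, $\sum_iX_i$ increases to the number of points over $W$, and its mean converges. This proves (i).

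For (ii), place $cD^{-d}$ cubes of diameter $D$ in the ball, at mutual distances greater than $D$. They are occupied independently. Each is occupied with probability at least $p-q$ times its volume, because $\mathbf 1_{X\ge1}\ge X-X(X-1)$ for integers $X\ge0$. ∎

### 2.3 Passing to the limit

**Lemma 2.3 (Limits of Gaussian diagrams).** *Let $\mathcal D^j$ be $(T_j,\varepsilon_j)$-Gaussian on a torus of side $L_j$, where $T_j,L_j\to\infty$ and $\varepsilon_j\to0$. Then $\mathcal D^j$ converges locally to $\mathcal G$, and $\#\mathcal D^j/L_j^d\to\gamma_d$ in $L^1$.*

*Proof.* First consider the comparison Poisson processes. After bounded shifts of the weights, $\bar\mu_j(t)\to e^{-t}$. Take a unit Poisson process of points $(x,u)\in\mathbb R^d\times(0,\infty)$. Keep those with $x$ in the centred period cube and $u\le\mu_j(\mathbb R)$, and give them the weights $\sup\{t:\bar\mu_j(t)\ge u\}$. This realizes the $j$th process. The weights converge to $-\log u$, and the limiting generators produce $\mathcal G$.

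Fix $M$, and consider the event that the generators are $r$-dense in $B_{2r}$ and all satisfy $w\le r+|x|^2/32$. By (2.1) and (2.2), its probability is close to one if $r$ is large and then $j$ is large. The same holds for the limiting process.

On this event, Lemma 2.1(i) shows that the diagram in $B_{2r}$ is determined by the generators in a fixed bounded subset of $\mathbb R^d\times\mathbb R$. A generator that lies in $B_M$, or whose cell meets $B_M$, has $|x|\le C\sqrt r$ and $w\le Cr$ when $r$ is large. Its cell lies inside $B_{2r}$ by Lemma 2.1(iii).

The limiting weights have continuous laws. Hence, almost surely, every nonempty limiting cell has interior points, and none merely touches $B_M$. Convergence of finitely many weights now gives local convergence. It also gives convergence in probability of the number of surviving generators in the unit cube.

These numbers are uniformly integrable. For fixed $K$, the generators of weight at least $-K$ are counted by a Poisson variable of bounded mean. By Lemma 2.1(ii) and (2.2), the survivors of smaller weight have density at most
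$$C\sum_{i\ge K}e^{1.1i}\exp(-ce^{0.9i}).$$
So the densities converge to $\gamma_d<\infty$. By closeness, local convergence and convergence of densities also hold for $\mathcal D^j$.

Finally, let $M^dX_j$ and $M^dX$ count the centroids of $\mathcal D^j$ and $\mathcal G$ in $[0,M)^d$. Then $X_j\to X$ in probability and $\mathbb EX_j\to\mathbb EX$, so $X_j\to X$ in $L^1$. Since $\#\mathcal D^j/L_j^d$ is the average of the translates of $X_j$,
$$\limsup_j\mathbb E\big|\#\mathcal D^j/L_j^d-\gamma_d\big|\le\mathbb E|X-\gamma_d|.$$
The right side tends to zero as $M\to\infty$, by ergodicity of the Poisson process. ∎

## 3. One iteration of the algorithm

In this section we show that an iteration produces a Gaussian diagram whenever the large cells of the previous diagram are isolated and receive nearly exponential weights.

Let $\Pi$ be a Poisson process with intensity $dx\,\nu(dw)$ on a torus of side $L$. Let $R\ge1$, and suppose that $\nu$ is supported in an interval of length $3R^2$. The *truncated cell* of $(x,w)\in\Pi$ is the intersection of its cell with $B(x,R)$. It depends only on the generators in $B(x,3R)$, since every other generator has power greater than $R^2-w$ on $B(x,R)$.

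Let $\mathcal D$ be a stationary diagram on the same torus. Given $\sigma>0$ and an increasing function $\tau:(0,\infty)\to\mathbb R$, define
$$\Xi=\{(\sigma\bar x(P),\,\tau(|P|)):P\in\mathcal D\}.$$
Define $\Xi'$ in the same way from the truncated cells of $\Pi$ of positive volume. Let $\psi(t)$ be the density of points of $\Xi'$ of weight at least $t$.

**Proposition 3.1 (Selection of large cells).** *Fix $b\ge1$. Let $T$ be large enough in terms of $b$ and $d$, let $\varepsilon\le1/10$, and put $\eta=\exp(-T^{4/3})$. Assume that*
$$R\le bT,\qquad\nu(\mathbb R)\le e^{bT},\qquad e^{-bT}\le\sigma\le e^{-T/b},\qquad\sigma L\ge4,\tag{3.1}$$
*and that the following conditions hold.*

- *(A1) $\mathcal D$ is $(2T^2/\sigma,\eta)$-close to the diagram of $\Pi$. The generators of $\Pi$ whose cells are changed by truncation have density at most $\eta$.*
- *(A2) $\psi$ is $\varepsilon$-exponential on $I_T$, and $|\log\psi(0)|\le1$.*
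- *(A3) The ordered pairs of distinct generators of $\Pi$ within distance $20R$, both of whose truncated cells satisfy $\tau(|P|)\ge-10\log T$, have density at most $\sigma^de^{-T/b}$.*
- *(A4) With probability at least $1-\eta$, every $(x,w)\in\Xi$ with $|x|\ge2T^2$ satisfies $w\le|x|^2/32$.*

*Then the diagram of $\Xi$ is $(T,\varepsilon)$-Gaussian.*

*Proof.* Constants in this proof may depend on $b$. Put $A=10\log T$, $W=B_{2T^2}$ and $Q=[0,1)^d$. Let $\xi$ consist of the points of $\Xi'$ of weight at least $-A$. We write $\xi(Q)$ for the number of its points located in $Q$, and similarly for other processes.

*Step 1: truncation.* By (A1) and (A4) there are a coupling and an event $\mathcal A_1$, with $\mathbb P(\mathcal A_1^c)\le e^{CT}\eta$, on which $\Xi=\Xi'$ over $W$ and the conclusion of (A4) holds. Moreover,
$$\mathbb E\,\Xi(Q)\le\mathbb E\,\Xi'(Q)+2\eta\sigma^{-d},\qquad\|\Xi'(Q)\|_{L^2}\le e^{CT}.\tag{3.2}$$
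The second bound holds because $\Xi'(Q)$ is at most the number of points of $\Pi$ within distance $R$ of $\sigma^{-1}Q$.

*Step 2: comparison with a Poisson process.* Lemma 2.2 applies to $\xi$ with $D=8R\sigma$, $p\le CT^{11}$ and $q\le e^{-T/b}$. It also applies to the points of weight at least $-A/2$, whose density is at least $cT^{4.5}$. Let $\mathcal A_2$ be the event that $\xi$ is $A/2$-dense in $B_{3T^2/2}$. Part (ii) of that lemma and a union bound give
$$\mathbb P(\mathcal A_2^c)\le e^{-T^4}.$$

By part (i), we can couple $\xi$ over $W$ to a Poisson process with the same intensity, with failure probability at most $e^{-cT}$. Cap the weights of this process at $\log^2T$, and call the result $\Pi^*$. Its weight measure is $(T,\varepsilon)$-regular. The event $\mathcal A_3=\{\xi=\Pi^*\text{ over }W\}$ satisfies
$$\mathbb P(\mathcal A_3^c)\le e^{-cT}+|W|\,\psi(\log^2T)\le\exp(-\tfrac12\log^2T).$$

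*Step 3: the cells agree.* Work on $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$, which has probability at least $1-\delta(T)$. For both $\Xi$ and $\Pi^*$ we have $\phi\le A/2+1$ on $B_{3T^2/2}$. On this ball, generators outside $W$ have power at least $|x|^2/16-|x|^2/32\ge T^4/8$, and generators of weight below $-A$ have power greater than $A$. All other generators are common to the two processes. Hence the diagrams coincide in $B_{3T^2/2}$.

The common generators have weight at most $\log^2T$. If the cell of one of them meets $B_{T^2}$, the generator is within $2\log T$ of that ball. By Lemma 2.1(iii), its whole cell is within $2\log T$ of the generator. So the cells meeting $B_{T^2}$ agree. Lemma 2.1(ii) and (iii) show in the same way that the surviving generators in $Q$ agree.

*Step 4: the densities agree.* Let $Y$ and $Y^*$ count the survivors of $\Xi$ and $\Pi^*$ in $Q$. On $\mathcal A'=\mathcal A_1\cap\mathcal A_2$ we have $Y\le\xi(Q)$, by Lemma 2.1(ii). Therefore
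$$|\mathbb EY-\mathbb EY^*|\le\mathbb E[\Xi(Q);\mathcal A'^c]+\mathbb E[\xi(Q);\mathcal A_3^c]+\mathbb E[\Pi^*(Q);\mathcal A^c].$$
Since $\Xi(Q)=\Xi'(Q)$ on $\mathcal A'$, (3.2) and Cauchy–Schwarz bound the first term by
$$2\eta\sigma^{-d}+\mathbb E[\Xi'(Q);\mathcal A'^c]\le e^{CT}\sqrt\eta .$$
The variables $\xi(Q)$ and $\Pi^*(Q)$ have equal means and agree on $\mathcal A_3$. So the second term equals $\mathbb E[\Pi^*(Q);\mathcal A_3^c]$. The last two terms are thus at most $CT^{11}\exp(-\frac14\log^2T)$. For large $T$ the total is less than $\delta(T)$. ∎

## 4. The first iteration

In this section we verify the hypotheses of Proposition 3.1 for the Poisson–Voronoi diagram and prove Theorem 1.1.

### 4.1 Large Voronoi cells

Insert the origin into a unit-intensity Poisson process on $\mathbb R^d$ or on a torus, and let $P$ be its Voronoi cell. Then
$$\mathbb P(P\not\subset B_r)\le Ce^{-cr^d}.\tag{4.1}$$
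Indeed, a point of $P$ of norm $r$ is the centre of an empty open ball of radius $r$. That ball contains one of boundedly many fixed balls of radius $r/(2\sqrt d)$. On a torus of side $L$ the event forces $r\le\sqrt d\,L/2$, so these smaller balls embed in the torus.

For the process on $\mathbb R^d$, let $G(v)=\mathbb P(|P|\ge v)$.

**Lemma 4.1 (Tails of Voronoi volumes).** *As $v\to\infty$:*

*(i) $\log G(v)\sim-2^dv$, and $G(v+u)/G(v)\to e^{-2^du}$ uniformly for $u\in[0,1]$;*

*(ii) if two distinct points are inserted, both of their cells have volume at least $v$ with probability at most $e^{-(2^d+c)v}$, uniformly in the two positions.*

*Proof.* Rescale so that the intensity is $v$ and the volume threshold is $1$. The *flower* of a convex body $P\ni x$ is
$$F=\bigcup_{y\in P}\operatorname{int}B(y,|y-x|).$$
If $P$ is the cell of $x$, then $F$ contains no Poisson point, and points added outside $F$ do not change $P$. The radial function of $F$ about $x$ is $2h$, where $h$ is the support function of $P-x$. By Jensen's inequality and Urysohn's mean width inequality,
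$$|F|=\frac{2^d}d\int_{S^{d-1}}h^d\ge2^d|P|.\tag{4.2}$$
Equality forces $h$ to be constant, so that $P$ is a ball centred at $x$.

By (4.1), we may fix $M$ so that $P\subset B(x,M)$ except with probability $Ce^{-(2^d+1)v}$. The corresponding support functions are uniformly bounded and Lipschitz. So for each $\beta>0$ there is a finite list of fixed sets such that every such flower contains a member of the list, with volume deficit at most $\beta$. Hence
$$\mathbb P(|F|\ge t)\le C_\beta e^{-(t-\beta)v}+Ce^{-(2^d+1)v}.\tag{4.3}$$

An empty ball of volume $2^d$ about $x$ forces $|P|\ge1$, so $G(v)\ge e^{-2^dv}$. Together with (4.2) and (4.3), this gives $\log G(v)\sim-2^dv$. It also shows that, conditionally on $|P|\ge1$, we have $|F|\to2^d$ and $|P|\to1$ in probability.

Now take $x=0$ and add an independent Poisson process of intensity $u$. The ratio $G(v+u)/G(v)$ is the conditional probability that the volume stays at least $1$. This happens if no new point falls in $F$, so the ratio is at least $e^{-2^du}-o(1)$.

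For the upper bound, suppose that a new point falls in $2((1-\beta)P+\beta\bar x(P))$. Its bisector with the origin passes through the centroid of $(1-\beta)y+\beta P\subset P$ for some $y\in P$. A half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume [10]. The new point therefore removes at least $\beta^d|P|/e$ from the cell. Since $|P|\to1$, the ratio is at most $\exp(-2^d(1-\beta)^du)+o(1)$. Letting $\beta\to0$ proves (i).

For (ii), consider convex bodies with $x_i\in P_i\subset B(x_i,M)$, volumes at least $1$, and disjoint interiors. We claim that $|F_1\cup F_2|\ge2^d+c$. If $|x_1-x_2|>4M$, the flowers are disjoint. The remaining configurations, with $x_1=x_2$ allowed, form a compact set modulo translations, on which $|F_1\cup F_2|$ is continuous. If this volume were $2^d$, then by (4.2) each $P_i$ would be a ball centred at $x_i$, and $F_1=F_2$. This would give $P_1=P_2$, a contradiction. The claim follows, and the argument for (4.3), applied to pairs from the finite list, proves (ii). ∎

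### 4.2 The diagram after one iteration

**Proposition 4.2 (The first diagram is Gaussian).** *Let $0<\alpha\le1$, and define $\theta$ by (1.1), so that $\theta=\log n$ when $\alpha=1$. There is $\varepsilon_1(n)\to0$ such that, for large $n$ and all $\ell\ge1$ with $\ell\sqrt\theta\ge4$, the diagram $\sqrt\theta\,\mathcal D_1$ is $(\log n,\varepsilon_1(n))$-Gaussian.*

*Proof.* We apply Proposition 3.1 to $\Pi=n^{1/d}\Xi_0$ and its own diagram, with
$$T=R=\log n,\qquad L=\ell n^{1/d},\qquad\sigma=\sqrt\theta\,n^{-1/d}.$$
Since $\sigma^d=n^{-\kappa+o(1)}$, condition (3.1) holds for a suitable $b$. Condition (A1) follows from (4.1) and $d\ge2$. Since $L\gg R$, truncated cells of nearby inserted points have the same joint law as in $\mathbb R^d$.

By Lemma 4.1(i) we can choose $v_0$ with $G(v_0)\sim\sigma^d$, and then $2^dv_0\sim\kappa\log n$. Put
$$\tau(v)=\theta\,\big(g(v/n)-g(v_0/n)\big).$$
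The diagram of $\Xi$ is then $\sqrt\theta\,\mathcal D_1$. Uniformly for $|v-v_0|\le\log^2T$,
$$\tau'(v)=\theta n^{1-\alpha}v^{\alpha-2}\to2^d,\qquad\psi(\tau(v))=\sigma^{-d}\big(G(v)+O(e^{-cT^d})\big)\sim\frac{G(v)}{G(v_0)}.$$
This range of $v$ covers $\tau^{-1}(I_T)$. Applying Lemma 4.1(i) in steps of length at most one gives (A2), with $\varepsilon\to0$.

By Lemma 4.1(ii), the density in (A3) is at most
$$CT^d\exp\big(-(2^d+c)(v_0-\log^2T)\big)\le\sigma^de^{-c'T}.$$

Finally, $\tau$ is concave and $\tau(v_0)=0$, so $\tau(v)\le2^{d+1}v$. By (4.1), the expected number of generators that violate (A4) is at most $C\sigma^{-d}\int_{|x|\ge2T^2}e^{-c|x|^2}dx\le\eta$. ∎

*Proof of Theorem 1.1.* Part (i) follows from Proposition 4.2 and Lemma 2.3.

For (ii), use the same $\Pi$, $L$ and $R$. For large $n$ we have $n\le L^d\le n^\kappa$. By (4.1), with probability tending to one, truncation changes no cell. Choose $v_1$ with $L^dG(v_1)\to1$, so that $2^dv_1\sim\log L^d\le\kappa\log n$.

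Mark the centroid of each truncated cell $P$ with $2^d(|P|-v_1)$. The expected number of marks that are at least $t$ tends to $e^{-t}$. For fixed $u>0$, apply Lemma 2.2(i) on the whole torus to the points with marks at least $-u$. By Lemma 4.1(ii), the error is at most
$$C_uL^dR^d\big(L^{-2d}+e^{-(2^d+c)v_1}\big)\to0 .$$
So the largest marks converge in law to those of a Poisson process with intensity $e^{-t}dt$. In particular, the gap $V_n$ between the two largest converges in law to a strictly positive variable.

The gap between the two largest weights of $\Xi_1$ is
$$(1+o(1))\,2^{-d}n^{1-\alpha}v_1^{\alpha-2}\,V_n\ge(1+o(1))\,V_n/\theta .$$
Since $\ell^2\theta\to0$, it exceeds $d\ell^2/4$ with probability tending to one. Every point is within $\sqrt d\,\ell/2$ of a periodic copy of the heaviest generator, so all other cells are then empty. This proves (ii).

For the energy, note that $\int_P|y-x|^2dy\ge c|P|^{1+2/d}$. Hence every diagram with $N\ge1$ cells satisfies
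$$\sum_i\int_{P_i}|y-x_i|^2dy\ge c\,\ell^{d+2}N^{-2/d}.\tag{4.4}$$
A tiling by cubes of side between $1$ and $2$ shows that $\inf E\le C\ell^d$. Since $f\ge0$ and $N_k\le N_1$, the last assertion follows. ∎

## 5. Later iterations for the entropy cost

In this section $\alpha=1$. For $k\ge0$ the numbers $e^w$, $(x,w)\in\Xi_{k+1}$, are the volumes of the cells of $\mathcal D_k$. Stationarity therefore gives a form of Kraft's inequality:
$$\mathbb E\sum_{(x,w)\in\Xi_{k+1}}e^{w}\,\zeta(x)\le\int_{\mathbb R^d}\zeta\qquad\text{for all }\zeta\ge0,\tag{5.1}$$
where the sum includes all periodic copies.

### 5.1 The Gaussian property reproduces itself

In a Gaussian diagram, a generator of large weight $s$ has a cell close to a ball of radius $\sqrt s$. The random error in the squared radius is too large to determine the tail of the volume directly. We use convexity to show that this error varies slowly with $s$, so that it cancels in ratios of tail probabilities.

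**Proposition 5.1 (Induction step).** *Let $S$ be large enough in terms of $d$, let $\varepsilon\le1/20$, and put $\Lambda=\log S$. Suppose that $\sqrt S\,\mathcal D_k$ is $(S,\varepsilon)$-Gaussian. Then $\sqrt T\,\mathcal D_{k+1}$ is $(T,\varepsilon+6\Lambda^{-1/4})$-Gaussian for some $T$ satisfying*
$$|T-\Lambda|\le\varepsilon T+C\Lambda^{1/4}.\tag{5.2}$$

*Proof.* Let $\mathcal D=\sqrt S\,\mathcal D_k$. Let $\Pi$ be its comparison Poisson process, with $(S,\varepsilon)$-regular weight measure $\nu$, on the torus of side $L=\ell\sqrt S$. Put
$$R=2\Lambda,\qquad K=\Lambda^{1/4},\qquad J=[\Lambda/2,\ d\Lambda].$$
Then $L\gg R$, and $I_S$ has length at most $3R^2$. Let $\phi$ be the least power for $\Pi$, and let $\mathcal A$ be the event that $\Pi$ is $K$-dense in $B_{21R}$. By (2.1) and (2.2),
$$\mathbb P(\mathcal A^c)\le e^{-\Lambda^2},\qquad\mathbb P\big(\min_{B_R}\phi<-a\big)\le C\Lambda^de^{-0.9a}\quad(a\ge0).\tag{5.3}$$
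For the second bound, a generator with power below $-a$ somewhere in $B_R$ has weight above $a$ and lies in $B_{2R}$.

*Step 1: the weight needed for a given volume.* An inserted generator $(0,w)$ has the truncated cell
$$P(w)=\{y\in B_R:|y|^2-\phi(y)\le w\}.$$
For $0<u<R$, let $H(u)$ be the least $w$ with $|P(w)|\ge\omega_du^d$. The function $|y|^2-\phi(y)$ is a maximum of affine functions, so
$$(1-t)P(w)+tP(w')\subset P((1-t)w+tw'),\qquad 0\le t\le1.$$
By the Brunn–Minkowski inequality, **$H$ is convex**. Comparison with balls gives
$$H(u)\ge u^2-K-1\ \text{ on }\mathcal A,\qquad H(u)\le u^2+a\ \text{ if }\min_{B_R}\phi\ge-a.\tag{5.4}$$

*Step 2: the tail of the volumes.* The density of truncated cells of volume at least $\omega_ds^{d/2}$ is
$$\Gamma(s)=\mathbb E\,\bar\nu\big(H(\sqrt s)\big).$$
Let $s\in J$, so that $\bar\nu(s)\ge e^{-C\Lambda}$. From (5.3) and (5.4), with $a=K$, we obtain
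$$c\,e^{-2K}\bar\nu(s)\le\Gamma(s)\le C\,e^{2K}\bar\nu(s).\tag{5.5}$$
Let $\mathcal B=\mathcal A\cap\{\min_{B_R}\phi\ge-K^2\}$. The same estimates give
$$\mathbb E\big[\bar\nu(H(\sqrt s));\mathcal B^c\big]\le Ce^{2K}\bar\nu(s)\,\Lambda^de^{-0.9K^2}+CS^{11}e^{-\Lambda^2}\le\Gamma(s)/\Lambda.\tag{5.6}$$

On $\mathcal B$ we have $|H(u)-u^2|\le K^2$ for all $0<u<R$. By convexity, the one-sided derivatives of $H$ at $u=\sqrt s$ lie between
$$\frac{H(u)-H(u-K)}K\ge2u-3K\qquad\text{and}\qquad\frac{H(u+K)-H(u)}K\le2u+3K .$$
Since $u\ge K^2/\sqrt2$, all slopes of $s\mapsto H(\sqrt s)$ on $J$ are within $3/K$ of $1$. The values of this function lie in $I_S$. Thus, on $\mathcal B$, the function $s\mapsto\bar\nu(H(\sqrt s))$ is $(\varepsilon+4/K)$-exponential on $J$. This property is preserved by integration over $\mathcal B$. With (5.6), we conclude that
$$\Gamma\text{ is $(\varepsilon+5/K)$-exponential on }J.\tag{5.7}$$

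*Step 3: the new scale.* Define
$$\chi(s)=\log\Gamma(s)+\frac d2\log\frac{dS}{2s}.$$
By (5.5) and the regularity of $\nu$,
$$|\chi(s)+s-d\Lambda/2|\le\varepsilon s+CK\qquad(s\in J).$$
So $\chi$ changes sign on $J$. It is decreasing, and by (5.7) its jumps are smaller than $1$. Choose $s_0\in J$ with $|\chi(s_0)|\le1$, and set
$$T=\frac{2s_0}d,\qquad\sigma=\sqrt{T/S},\qquad\tau(\omega_ds^{d/2})=s_0\log\frac s{s_0}.$$
Then (5.2) holds, and $0.9\Lambda\le T\le1.1\Lambda$. The process $\Xi$ of §3 is the image of $\Xi_{k+1}$ under
$$(x,w)\mapsto\big(\sqrt T\,x,\ T(w-a_0)\big),\qquad a_0=\log\big(\omega_d(s_0/S)^{d/2}\big)=O(T).$$
Its diagram is therefore $\sqrt T\,\mathcal D_{k+1}$.

*Step 4: the hypotheses of Proposition 3.1.* Condition (3.1) holds with $b$ depending only on $d$.

For (A1), note that $2T^2/\sigma\le S^2$ and $\delta(S)\le\eta$. By Lemma 2.1(iii) and (5.3), the cells changed by truncation have density at most $CS^{11}e^{-\Lambda^2}\le\eta$.

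For (A2), we have $\psi(t)=\sigma^{-d}\Gamma(s_0e^{t/s_0})$, so $\log\psi(0)=\chi(s_0)$. The map $t\mapsto s_0e^{t/s_0}$ sends $I_T$ into $J$, with derivative $1+O(T^{-1}\log^2T)$. By (5.7), $\psi$ is $(\varepsilon+6/K)$-exponential on $I_T$.

For (A3), insert one generator at the origin and another in $B_{20R}$. On $\mathcal A$, either truncated cell can satisfy $\tau(|P|)\ge-10\log T$ only if its generator has weight at least $s_0-10\log T-K-1\ge s_0-2K$. By (5.5), the density of such pairs is at most
$$CR^d\big(\bar\nu(s_0-2K)^2+S^{22}e^{-\Lambda^2}\big)\le e^{CK}\sigma^{2d}\le\sigma^de^{-T/2}.$$

A violation of (A4) is a point $(x,w)\in\Xi_{k+1}$ with $|x|\ge2T^{3/2}$ and $w>a_0+|x|^2/32$. By (5.1), the expected number of these is at most
$$\int_{|x|\ge2T^{3/2}}e^{-a_0-|x|^2/32}\,dx\le\eta .$$
Proposition 3.1 completes the proof. ∎

### 5.2 Control of exceptional cells

The Gaussian property says nothing about the size of cells on the event where the coupling fails. To bound the energy we need one more estimate. Let $Z_j$ be the cell of $\mathcal D_j$ that contains the origin, and put
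$$n_j=\frac{\mathbb EN_j}{\ell^d}=\mathbb E\frac1{|Z_j|},\qquad p_j=\mathbb P(\operatorname{diam}Z_j>1),\qquad z_j=\mathbb E\big[(\operatorname{diam}Z_j)^2;\ \operatorname{diam}Z_j>1\big].$$

**Lemma 5.2 (Cells of large diameter).** *For all $j\ge0$,*
$$z_{j+1}\le Cz_j+C\sqrt{p_{j+1}}\,\log(2+n_j).$$

*Proof.* Let $P$ be a convex body and $x$ any point. Shrink $P$ by the factor $1/4$ towards its point farthest from $x$. The resulting subset is at distance at least $\operatorname{diam}P/4$ from $x$. Hence $\int_P|y-x|^2dy\ge c|P|(\operatorname{diam}P)^2$.

Let $(x_*,w_*)$ be the generator of $Z_{j+1}$, and let $\mathcal F=\{\operatorname{diam}Z_{j+1}>1\}$. By stationarity and the preceding inequality, $z_{j+1}\le C\,\mathbb E[|x_*|^2;\mathcal F]$.

At the origin, the power of $(x_*,w_*)$ is at most that of $(\bar x(Z_j),\log|Z_j|)$. Therefore
$$\tfrac12|x_*|^2\le(\operatorname{diam}Z_j)^2+\log\frac1{|Z_j|}+\big(w_*-\tfrac12|x_*|^2\big).$$
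The integral of the first term over $\mathcal F$ is at most $z_j+p_{j+1}$. The exponentials of the other two terms have means $n_j$ and, by (5.1), at most $(2\pi)^{d/2}$. If $\mathbb Ee^X\le a$, then $\mathbb P(X>t)\le ae^{-t}$, and so $\|X_+\|_{L^2}\le C\log(2+a)$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 5.3 Proof of Theorem 1.2

Fix a large constant $M=M(d)$, and suppose that $\log_kn\ge M$ with $k\ge1$. Then $n\ge e^M$, so Proposition 4.2 applies with $T_1=\log n$ and $\varepsilon_1=\varepsilon_1(n)\le1/40$.

We claim that for $1\le j\le k$ the diagram $\sqrt{T_j}\,\mathcal D_j$ is $(T_j,\varepsilon_j)$-Gaussian, where
$$\frac12\le\frac{T_j}{\log_jn}\le2,\qquad\varepsilon_j\le\varepsilon_1+7\sum_{i=2}^j(\log_in)^{-1/4}\le\varepsilon_1+14(\log_jn)^{-1/4}\le\frac1{20}.\tag{5.8}$$
The last two inequalities hold for large $M$, because successive terms of the sum at least double. If (5.8) holds for some $j<k$, then $|\log T_j-\log_{j+1}n|\le\log2$, and Proposition 5.1 gives (5.8) for $j+1$. This proves the claim.

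*Part (i).* If $\log_kn\to\infty$, then $\varepsilon_k\to0$ by (5.8). Also $T_k/\log_kn\to1$, by definition when $k=1$ and by (5.2) otherwise. The side $\ell\sqrt{T_k}$ tends to infinity, so Lemma 2.3 applies.

*Part (ii).* Now let $k$ be the largest index with $\log_kn\ge M$, and take $k=0$ if $\log n<M$. Then $k+1\le\log^*n$. We first show that
$$n_k\le C,\qquad z_k\le C.\tag{5.9}$$
By (4.1), $z_0\le Cn^{-2/d}$. This settles the case $k=0$, in which $n_0=n<e^M$.

Let $k\ge1$. For $1\le j\le k$, closeness and (2.1) give $n_j\le CT_j^{11+d/2}$. Since $T_k\le2e^M$, it follows that $n_k\le C$. It also follows that $\log(2+n_{j-1})\le CT_j$.

If the $j$th comparison process is $5\log T_j$-dense in $B_{4\log T_j}$, then by Lemma 2.1 its cell containing the origin has diameter at most $4\log T_j\le\sqrt{T_j}$. Hence $p_j\le2\delta(T_j)$, by (2.2). Lemma 5.2 now gives
$$z_j\le Cz_{j-1}+CT_j\sqrt{\delta(T_j)},$$
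with $C$ independent of $M$. We have $z_0\le Ce^{-2T_1/d}$, and $1/T_{j-1}\le2e^{-T_j/2}$ for $j\ge2$. For large $M$, induction yields $z_j\le1/T_j$ for $1\le j\le k$. This proves (5.9).

Next we use the descent argument of [5]. Define
$$U_j=\sum_{P\in\mathcal D_j}\Big\{\int_P|y-\bar x(P)|^2dy-|P|\log|P|\Big\}\le E_j .$$
Let $m_i$ be the volumes in $\mathcal D_j$, let $m_i'$ be the corresponding volumes in $\mathcal D_{j+1}$, and let $\phi_{j+1}$ be the least power for $\Xi_{j+1}$. Since $\log t\le t-1$,
$$E_{j+1}=\int_\Omega\phi_{j+1}+\sum_{m_i'>0}m_i'\log\frac{m_i}{m_i'}\le\int_\Omega\phi_{j+1}\le U_j .$$
As $-m\log m\le1$, (5.9) gives, for every $j\ge k+1$,
$$\mathbb EE_j\le\mathbb EU_k\le\ell^d(1+z_k+n_k)\le C\ell^d,\qquad\mathbb EN_j\le\mathbb EN_k\le C\ell^d .$$

Finally, for $a>0$, Jensen's inequality gives
$$a\int_P|y-x|^2dy-|P|\log|P|\ge-|P|\log\int_Pe^{-a|y-x|^2}dy\ge-\frac d2\,|P|\log\frac\pi a .$$
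With $a=1$ this shows that $\inf E\ge-C\ell^d$, which proves the energy bound.

With $a=1/2$ it shows that the left side of (4.4), evaluated for $\Xi_j$, is at most $2E_j+C\ell^d$. By Markov's inequality, that left side is at most $C\ell^d$ with probability at least $1/2$. The diagram is nonempty with probability at least $1-e^{-2}$. Hence (4.4) gives $N_j\ge c\ell^d$ with probability at least $1/3$, and so $\mathbb EN_j\ge c\ell^d$. ∎

## Appendix A. The constant $\gamma_2$

Face intensities of the tessellation dual to $\mathcal G$ are computed in [11]. For convenience we give the planar calculation.

Three generators have a common power $t$ at a point $z$ when $w_i=|x_i-z|^2-t$. The map $(z,t)\mapsto(w_1,w_2,w_3)$ has Jacobian $8\Delta$, where $\Delta$ is the area of the triangle $x_1x_2x_3$. The probability that no other generator has a smaller power at $z$ is $\exp(-\pi e^t)$. By the Mecke formula, the density of vertices is
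$$\frac8{3!}\int_{\mathbb R}e^{3t-\pi e^t}dt\int_{\mathbb R^6}\Delta\,e^{-|x_1|^2-|x_2|^2-|x_3|^2}dx=\frac43\cdot\frac2{\pi^3}\cdot\frac{\sqrt3\,\pi^3}4=\frac2{\sqrt3}.$$
Almost surely every vertex has degree three. By Euler's relation, the density of cells is half the density of vertices, so $\gamma_2=1/\sqrt3$.
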